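# Homophily and transitivity without stable neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dano, Graham and Sbai Sassi (2026) separate a taste for transitivity from unobserved homophily using four observations of one network. Their conditional likelihood uses star systems whose entire neighborhoods stay unchanged. With $N$ agents, its maximizer converges no faster than $\sqrt N$. I give a weaker condition under which two network histories can be compared free of the dyad fixed effects, and show that it is necessary for generic parameter values. It yields an exact moment restriction for each dyad, which requires stability only along the triangles and four-cycles through that dyad. When feasible links lie on few such cycles, the resulting estimator is asymptotically normal, however large the degrees. It attains the best rates available to a researcher who knows the fixed effects. In one example it converges at rate $N^{3/4}$ although, with probability approaching one, no identifying star system exists and the full conditional likelihood has only two support points.

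*JEL Codes:* C31, C33, C35

*Keywords:* Network Formation, Homophily, Transitivity, Fixed Effects, Moment Restrictions, Rates of Convergence

---

Let $i$ and $j$ be two agents in a network observed at dates $t=0,1,2,3$, and suppose they are linked at exactly one of the two middle dates. A link that follows a date at which they had many common friends suggests a taste for transitive ties. A permanent affinity, such as homophily on unobserved attributes, makes the link more likely at both dates. The timing of links may therefore separate these two sources of clustering. The obstacle is that moving link $ij$ between dates also changes the incentives of other pairs, whose affinities are unknown as well.

Graham (2016) removes the obstacle by requiring the whole neighborhood of $i$ and $j$ to be the same at dates 1 and 2. Dano, Graham and Sbai Sassi (2026), henceforth DGS, extend his argument from pairs to *star systems*. Their main theorem writes a conditional likelihood, free of nuisance parameters, as a product of logits over star systems with stable neighborhoods. There are at most $N/2$ such systems, which caps the rate of convergence at $\sqrt N$. DGS also derive a less tractable "full" conditional likelihood and ask what is lost by not using it. Gao and Niu (2026) allow for covariates. They obtain inequality restrictions under unrestricted dyad effects, and a conditional logit when the effects are additive in the two agents.

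In single-agent panels, the conditioning arguments of Cox (1958), Chamberlain (1985) and Honoré and Kyriazidou (2000) are known not to exhaust the restrictions free of fixed effects (Bonhomme, 2012; Kitazawa, 2022; Honoré and Weidner, 2025). The additional restrictions cannot be applied dyad by dyad, because the number of common friends is not strictly exogenous. Dano (2023) treats a three-agent network as one vector outcome, and Dano, Honoré and Weidner (2026) obtain restrictions by reordering whole outcomes over time. Both constructions are designed for many independent units. I borrow the exponential reweighting in Kitazawa's and Dano's transition functions, and use it to cancel the spillovers from one link inside a large network.

Section 1 recalls the model. Section 2 characterizes the pairs of histories that can be compared free of the fixed effects. The conditional likelihoods of DGS require every dyad to pass through the same *two* states in both histories. I show that *one* common state is enough and, generically, necessary. This gives a moment restriction for single dyads that allows any number of the two agents' other links to change.

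Section 3 turns this restriction into an estimator. Under primitive conditions I prove asymptotic normality, provide a consistent variance estimator, and show that the rates for both parameters are optimal. Examples show that the rates can be polynomially faster than $\sqrt N$ in networks with no identifying star system.

Throughout, $e$ and $f$ denote dyads (unordered pairs of agents), and a graph is identified with its set of edges. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

## 1 A model of dynamic network formation

For an undirected network $\mathbf d$ without self-ties, let $r_{ij}(\mathbf d)=\sum_k d_{ik}d_{jk}$. The *state* of dyad $f$ in $\mathbf d$ is
$$x_f(\mathbf d)=\big(d_f,\ r_f(\mathbf d)\big)'.$$
The researcher observes $\mathbf D_0,\dots,\mathbf D_3$. Write $R_{ft}=r_f(\mathbf D_t)$. As in DGS, links form according to
$$D_{ft}=\mathbf 1\big(\theta_0'x_f(\mathbf D_{t-1})+A_f\ge U_{ft}\big),\qquad t=1,2,3. \tag{1}$$
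In $\theta=(\alpha,\beta)'$, the first element measures state dependence and the second the taste for transitivity. The shocks $U_{ft}$ are i.i.d. standard logistic and independent of $(\mathbf D_0,\mathbf A)$, whose distribution is unrestricted. I allow $A_f=-\infty$, in which case $f$ is unlinked at dates 1, 2 and 3. Unless stated otherwise, probabilities are conditional on $\mathbf D_0=\mathbf d_0$ and $\mathbf A$.

### Likelihood

Put $u_f=e^{A_f}$ and $L_f(x)=1+u_fe^{\theta'x}$, with the convention $0^0=1$. Then
$$\Pr\nolimits_\theta(\mathbf d_1,\mathbf d_2,\mathbf d_3)=e^{\theta'S(\mathbf d_1,\mathbf d_2,\mathbf d_3)}\prod_f\frac{u_f^{\,d_{f1}+d_{f2}+d_{f3}}}{\prod_{t=0}^2L_f\big(x_f(\mathbf d_t)\big)}, \tag{2}$$
where
$$S(\mathbf d_1,\mathbf d_2,\mathbf d_3)=\sum_f\sum_{t=1}^3x_f(\mathbf d_{t-1})\,d_{ft}.$$

## 2 Moment restriction analysis

Call a pair $\mathbf d=(\mathbf d_1,\mathbf d_2)$ a *history*, and call $f$ a *mover* if $d_{f1}\ne d_{f2}$.

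The full conditioning set $\mathbb B$ of DGS consists of the sequences that agree with the observed one at dates 0 and 3 and give every dyad the same unordered pair of states at dates 1 and 2 (their Proposition 1; see also Dano, Honoré and Weidner, 2025, Lemma 2). The product in (2) is constant on $\mathbb B$.

An *identifying star system* is a set of movers with a common center, such that no other mover touches the star's agents or their neighbors. Theorem 1 of DGS conditions on the part of $\mathbb B$ reached by interchanging the date 1 and date 2 links of such systems.

### Comparable histories

**Definition 1** (Comparable Histories). Histories $\mathbf d$ and $\mathbf b$ are *comparable* if $\mathbf d_1+\mathbf d_2=\mathbf b_1+\mathbf b_2$ and every dyad $f$ has a common state
$$c_f\in\{x_f(\mathbf d_1),x_f(\mathbf d_2)\}\cap\{x_f(\mathbf b_1),x_f(\mathbf b_2)\}.$$

For comparable histories, let $o_f(\mathbf d)=x_f(\mathbf d_1)+x_f(\mathbf d_2)-c_f$ be the other state of $f$ in $\mathbf d$, and define $o_f(\mathbf b)$ likewise. Let $J=\{f:o_f(\mathbf d)\neq o_f(\mathbf b)\}$. Define
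$$w_{\mathbf d}(\mathbf d_3;\theta)=\exp\Big(-\theta'S(\mathbf d,\mathbf d_3)+\sum_{f\in J}\theta'o_f(\mathbf d)\,d_{f3}\Big),$$
and define $w_{\mathbf b}$ in the same way.

**Theorem 1** (Comparisons Free of Fixed Effects).

*(i) Let $\mathbf d$ and $\mathbf b$ be comparable, and let $h$ be any function of $(D_{f3})_{f\notin J}$. For every $\theta$, $\mathbf d_0$ and $\mathbf A$,*
$$\mathbb E_\theta\big[h\,\mathbf 1\{(\mathbf D_1,\mathbf D_2)=\mathbf d\}\,w_{\mathbf d}(\mathbf D_3;\theta)\big]=\mathbb E_\theta\big[h\,\mathbf 1\{(\mathbf D_1,\mathbf D_2)=\mathbf b\}\,w_{\mathbf b}(\mathbf D_3;\theta)\big]. \tag{3}$$

*(ii) Fix $\mathbf d_0$, and fix $\theta$ such that $x\mapsto\theta'x$ is one-to-one on $\{0,1\}\times\{0,\dots,N-2\}$. Suppose that functions $w$ and $\tilde w$, not both zero, satisfy*
$$\mathbb E_\theta\big[\mathbf 1\{(\mathbf D_1,\mathbf D_2)=\mathbf d\}\,w(\mathbf D_3)\big]=\mathbb E_\theta\big[\mathbf 1\{(\mathbf D_1,\mathbf D_2)=\mathbf b\}\,\tilde w(\mathbf D_3)\big]$$
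*for all finite $\mathbf A$. Then $\mathbf d$ and $\mathbf b$ are comparable.*

*Proof.* See Appendix B.

The conditional likelihoods of DGS correspond to $J=\emptyset$. In that case $h$ can be the indicator of one value of $\mathbf D_3$, and (3) says that probabilities on $\mathbb B$ are proportional to $e^{\theta'S}$. Normalizing over the star-system swaps gives the likelihood in their Theorem 1.

Part (ii) excludes only finitely many lines in the parameter plane. Off these lines, no choice of weights permits a comparison of any further pair of histories.

### Cycle-stable dyads

Fix $e=ij$. Its *side dyads* are $ik$ and $jk$ for $k\notin\{i,j\}$. The *partner* $\bar f$ of a side dyad $f$ is the third side of the triangle containing $e$ and $f$. Let $\mathbf D_t^-$ be $\mathbf D_t$ with link $e$ deleted.

**Definition 2** (Cycle Stability). Dyad $e$ is *cycle-stable*, written $Z_e=1$, if

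(i) $R_{e1}=R_{e2}$, and

(ii) $x_f(\mathbf D_1^-)=x_f(\mathbf D_2^-)$ for every side dyad $f$ with $D_{\bar f1}=1$.

Otherwise $Z_e=0$.

Both conditions hold if no other mover lies with $e$ on a triangle or four-cycle of $\mathbf D_1\cup\mathbf D_2\cup\{e\}$. Links off these cycles may change freely, including links of $i$ and $j$.

With sums running over the side dyads of $e$, define
$$Y_e=D_{e3}-D_{e0},\qquad X_e=\sum_fD_{\bar f1}D_{\bar f2}D_{f3}-R_{e0}-R_{e1},\qquad V_e=\sum_fD_{\bar f1}(1-D_{\bar f2})D_{f3},$$
$$\psi_e(\theta)=Z_e\Big[D_{e1}(1-D_{e2})\exp\big(\alpha Y_e+\beta(X_e+V_e)\big)-(1-D_{e1})D_{e2}\Big]. \tag{4}$$

Let $J_e$ be the set of side dyads whose partner is a mover. Let $\mathcal F_e$ be the $\sigma$-field generated by $\mathbf D_1^-$, $\mathbf D_2^-$ and the date 3 links outside $J_e$. The variables $Z_e$, $Y_e$ and $X_e$ are $\mathcal F_e$-measurable.

**Theorem 2** (Dyad Moment Restriction). *For every dyad $e$ and every $(\mathbf d_0,\mathbf A)$,*
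$$\mathbb E\big[\psi_e(\theta_0)\mid\mathcal F_e\big]=0.$$

*Proof.* See Appendix B.

If $\{e\}$ is an identifying two-agent star system, then $Z_e=1$ and $V_e=0$. Theorem 2 then says that the log odds of $(D_{e1},D_{e2})=(0,1)$ against $(1,0)$ equal $\alpha_0Y_e+\beta_0X_e$, as in DGS. The factor $\exp(\beta V_e)$ is what allows the neighborhood to change.

### An example

Suppose $jk$ is linked at date 1 but not at date 2. Suppose also that, at both dates, $i$ and $k$ are unlinked and have no common friend other than possibly $j$. Write $u=u_{ik}$.

The probability that $ik$ stays unlinked at date 2 is $1/(1+e^{\beta}u)$ if $D_{ij1}=1$, and $1/(1+u)$ otherwise. The odds of the two timings of $ij$ therefore depend on the fixed effect of $ik$. At date 3, however,
$$\mathbb E\big[e^{\beta D_{ik3}}\mid \mathbf D_1,\mathbf D_2\big]=\frac{1+e^\beta u}{1+u}.$$
So $e^{\beta D_{ik3}}$ is an unbiased estimate of the missing factor. Date 3 links are conditionally independent, and these estimates can be multiplied over all such $k$.

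## 3 Inference on $\alpha$ and $\beta$

### Notation and setup

Define
$$m_e(\theta)=\psi_e(\theta)\begin{pmatrix}Y_e\\ \mathbf 1(Y_e=0,\ X_e>0)\\ \mathbf 1(Y_e=0,\ X_e<0)\end{pmatrix},\qquad g(\theta)=\sum_em_e(\theta).$$
Theorem 2 gives $\mathbb E[g(\theta_0)]=0$. The components $g_2$ and $g_3$ do not involve $\alpha$. On a parameter space $\Theta=\Theta_\alpha\times\Theta_\beta$, estimation therefore takes two scalar searches:
$$\hat\beta\in\arg\min_{\beta\in\Theta_\beta}\ \big(g_2^2+g_3^2\big),\qquad \hat\alpha\in\arg\min_{\alpha\in\Theta_\alpha}\ g_1(\alpha,\hat\beta)^2. \tag{5}$$

The summands of $g$ are dependent. Let $g^{(e)}$ be $g$ recomputed after setting $D_{e1}=D_{e2}=0$ and $D_{f3}=0$ for all $f\in J_e$. Put
$$\Delta_e=g-g^{(e)},\qquad\hat\Omega(\theta)=\frac12\sum_e\big(m_e\Delta_e'+\Delta_em_e'\big),\qquad \Omega=\mathbb V\big(g(\theta_0)\big).$$

The next lemma holds for all fixed effects. Its proof is the Stein coupling argument of Chen and Röllin (2010). See Comets and Janžura (1998) and Deb (2025) for related results on conditionally centered sums.

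**Lemma 1** (Leave One Dyad Out). *Evaluate all quantities at $\theta_0$. Then $\mathbb E[\hat\Omega]=\Omega$. If $\lambda'\Omega\lambda=1$, the Wasserstein distance between $\lambda'g$ and $\mathcal N(0,1)$ is at most*
$$\mathbb V(\lambda'\hat\Omega\lambda)^{1/2}+\sum_e\mathbb E\big[|\lambda'm_e|(\lambda'\Delta_e)^2\big]. \tag{6}$$

*Proof.* The vector $g^{(e)}$ is $\mathcal F_e$-measurable and $\mathbb E[m_e\mid\mathcal F_e]=0$. Hence $\mathbb E[m_e\Delta_e']=\mathbb E[m_eg']$, and summing over $e$ gives the first claim.

Let $\xi=\lambda'g$. For the same reason,
$$\mathbb E[\xi\varphi(\xi)]=\sum_e\mathbb E\big[\lambda'm_e\{\varphi(\xi)-\varphi(\xi-\lambda'\Delta_e)\}\big].$$
If $|\varphi'|\le1$ and $|\varphi''|\le2$, Taylor's theorem bounds $|\mathbb E[\varphi'(\xi)-\xi\varphi(\xi)]|$ by $\mathbb E|1-\lambda'\hat\Omega\lambda|$ plus the sum in (6). The Wasserstein distance is at most the supremum of $|\mathbb E[\varphi'(\xi)-\xi\varphi(\xi)]|$ over such $\varphi$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). ∎

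Let $\dot g=\partial g/\partial\theta'$. With every term evaluated at $\hat\theta$, the variance estimator is
$$\hat\Sigma=\hat Q\hat\Omega\hat Q',\qquad\hat Q=(\hat P\dot g)^{-1}\hat P,\qquad\hat P=\begin{pmatrix}1&0&0\\0&\partial_\beta g_2&\partial_\beta g_3\end{pmatrix}.$$

### Asymptotic inference

Consider a sequence of values of $(\mathbf d_0,\mathbf A)$ indexed by $N$. The *opportunity graph* is $G=\{e:A_e>-\infty\}$. It is unknown to the researcher and is not used in computing $\hat\theta$ or $\hat\Sigma$.

Let $\tau_e$ be the number of triangles of $G$ containing $e$, and set
$$G_\beta=\{e\in G:\tau_e+R_{e0}\ge1\},\qquad M_\alpha=|G|,\qquad M_\beta=|G_\beta|.$$
Thus $M_\alpha$ counts the feasible links, and $M_\beta$ counts those that can ever have a common friend.

Call two dyads of $G$ *cycle neighbors* if they lie on a common triangle or four-cycle of $G$. Sharing an agent is not enough. Let $\mathcal N_s(e)$ contain the dyads within $s$ such steps of $e$, including $e$ itself. Define
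$$\kappa_s(e)=\sum_{f\in\mathcal N_s(e)}(1+|A_f|)\exp(\tau_f+R_{f0}).$$

**Assumption 1** (Parameter Space). $\Theta_\alpha$ and $\Theta_\beta$ are compact intervals, and $\theta_0$ is interior to $\Theta$.

**Assumption 2** (Few Short Cycles). $M_\beta\to\infty$ and, for every integer $p\geq1$,
$$\sum_{e\in G}\kappa_{12}(e)^p=O(M_\alpha),\qquad\sum_{e\in G_\beta}\kappa_{12}(e)^p=O(M_\beta).$$

These bounds hold if $|A_e|$, $R_{e0}$ and the number of triangles and four-cycles through $e$ are uniformly bounded on $G$. The moment form also covers random geometric graphs. No bound on degrees is imposed, and no rank or Hessian condition is assumed.

**Theorem 3** (Asymptotic Normality). *Let Assumptions 1 and 2 hold, and put $H_N=\operatorname{diag}(\sqrt{M_\alpha},\sqrt{M_\beta})$. There are nonrandom matrices $\Sigma_N$, with eigenvalues bounded away from zero and infinity, such that*
$$\Sigma_N^{-1/2}H_N(\hat\theta-\theta_0)\overset{D}{\to}\mathcal N(0,I_2),\qquad H_N\hat\Sigma H_N-\Sigma_N\overset p\to0.$$
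*In particular, $(\hat\theta-\theta_0)'\hat\Sigma^{-1}(\hat\theta-\theta_0)\overset D\to\chi^2_2$.*

Neither rate can be improved along any sequence satisfying the assumptions.

**Theorem 4** (Rate Optimality). *Under Assumptions 1 and 2 there is $c>0$ such that, for large $N$, every estimator $\tilde\alpha$, even one that uses $\mathbf A$, satisfies*
$$\max_{\alpha\in\{\alpha_0,\ \alpha_0+2c/\sqrt{M_\alpha}\}}\Pr\nolimits_{(\alpha,\beta_0)}\Big(|\tilde\alpha-\alpha|\ge c/\sqrt{M_\alpha}\Big)\ge\frac14 .$$
*The same holds with the roles of $\alpha$ and $\beta$ interchanged.*

Both theorems are proved in Appendix B.

### Single network estimation: three examples

In each example the fixed effects on $G$ are arbitrary numbers in a fixed interval $[-\bar A,\bar A]$, and $\mathbf d_0$ is an arbitrary subgraph of $G$.

**Example 1** (Random Geometric Graph). Agents are i.i.d. uniform on $[0,\sqrt N]^2$, and $G$ joins those within a fixed distance $r>0$. This includes Example 2 of DGS, for which they show that the expected number of identifying star systems is of order $N$.

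**Example 2** (Overlapping Groups). Agents can link only if they share a group, in the spirit of Feld (1981). Each triple of agents is a group independently with probability $\rho_N/N^2$. Assume $\rho_N/\log N\to\infty$ and $\rho_N\le N^{1/3-\varepsilon}$ for some $\varepsilon>0$.

**Example 3** (Degree $\sqrt N$). Let $N=q^2$ for an odd prime $q$, and identify agents with $\mathbb F_q^2$. Distinct agents $(a,b)$ and $(a',b')$ are joined in $G$ if $b+b'=aa'$. This is an affine version of the graphs of Erdős, Rényi and Sós (1966) and Brown (1966).

**Proposition 1** (Rates). *In Examples 1, 2 and 3, $\hat\theta-\theta_0$ is respectively*
$$O_p\big(N^{-1/2}\big),\qquad O_p\big((N\rho_N)^{-1/2}\big),\qquad O_p\big(N^{-3/4}\big).$$
*In each case the Wald statistic of Theorem 3 is asymptotically $\chi_2^2$.*

**Proposition 2** (Limits of Conditioning). *With probability approaching one:*

*(i) in Examples 2 and 3 there is no identifying star system of any size;*

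*(ii) in Example 3, $\mathbb B$ contains only the observed sequence and the sequence with $\mathbf D_1$ and $\mathbf D_2$ interchanged.*

Probabilities in these propositions include the draw of $G$. Proofs are in Appendix B.

In Example 3 the full conditional likelihood is a single logit, monotone in one linear combination of $\alpha$ and $\beta$. The information is therefore lost in conditioning on the sufficient statistics, before any restriction to star systems. The comparisons with $J\ne\emptyset$ in Theorem 1 restore the optimal rate.

## 4 Conclusion

Neither stable neighborhoods nor the $\sqrt N$ ceiling is intrinsic to model (1). One common state per dyad suffices to remove the fixed effects. When short cycles are few, the effective sample size is the number of feasible links that carry information about each parameter.

Three questions remain. First, Theorems 1 and 2 hold for all fixed effects, but Theorem 3 needs Assumption 2. That assumption is not nested with the high-level assumptions of DGS, and it excludes dense opportunity graphs. Second, the instruments in (5) were chosen to guarantee global identification, and I do not claim that they minimize the asymptotic variance. Third, Theorem 1(ii) concerns pairs of histories. Restrictions that combine more histories may be useful when four-cycles are abundant.

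## Appendix A. Preliminary results

Assumptions 1 and 2 hold throughout this appendix, and constants are uniform in $e$ and $\theta\in\Theta$.

Call a family $(W_e)_{e\in G}$ *local* if $W_e$ is a function of the shocks of dyads in $\mathcal N_5(e)$ and $|W_e|\le C\kappa_{10}(e)^C$. Let $G^+=\bigcup_{f\in G_\beta}\mathcal N_2(f)$.

**Lemma 2** (Locality).

*(i) $m_e=0$ for $e\notin G$. For $e\in G$, $m_e$ depends on $\mathbf D_1,\mathbf D_2,\mathbf D_3$ only through the links of $\mathcal N_1(e)$, and*
$$-R_{e0}-\tau_e\le X_e\le X_e+V_e\le\tau_e-R_{e0}. \tag{7}$$

*(ii) The entries of $m_e$ and $\Delta_e$, their first two derivatives, and products of up to three of these are local. For $e\in G\setminus G^+$, the last two entries of $m_e$ and $\Delta_e$ vanish, as does $\partial_\beta m_e$.*

*(iii) For a local family, $\sum_e|W_e|$ and $\mathbb V(\sum_eW_e)$ are $O(M_\alpha)$. They are $O(M_\beta)$ if the family vanishes off $G^+$.*

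*Proof.* (i) Dyads outside $G$ are not movers. For $e=ij\in G$, condition (ii) of Definition 2 says that, for each $k\notin\{i,j\}$,
$$D_{jk1}D_{ikt}\qquad\text{and}\qquad D_{jk1}\sum_{l\ne j}D_{ilt}D_{lkt}$$
do not depend on $t\in\{1,2\}$, and likewise with $i$ and $j$ interchanged. Each monomial here runs over the other edges of a triangle or four-cycle through $e$. So does each monomial in $R_{e1}$, $R_{e2}$, $X_e+R_{e0}$ and $V_e$. Such a monomial vanishes unless its cycle lies in $G$. This proves the dependence claim.

The contribution of agent $k$ to $X_e+V_e+R_{e0}$ is
$$D_{jk1}D_{ik3}+D_{ik1}D_{jk3}-D_{ik1}D_{jk1}\le1,$$
and it is zero unless $ijk$ is a triangle of $G$. Together with $V_e\ge0$ and $R_{e1}\le\tau_e$, this gives (7).

(ii) Part (i) used only $\mathbf D_1,\mathbf D_2,\mathbf D_3\subseteq G$, so it also applies to the modified data defining $g^{(e)}$. The modification changes only links in $\mathcal N_1(e)$, in a way determined by those links. Hence $\Delta_e$ involves only the summands indexed by $\mathcal N_2(e)$, and is a function of the links in $\mathcal N_3(e)$.

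By induction on $t$ in (1), $D_{ft}$ is a function of the shocks in $\mathcal N_{t-1}(f)$. So $m_e$ and $\Delta_e$ are functions of the shocks in $\mathcal N_5(e)$. By (7), $m_f$ and its first two derivatives are bounded by $C\exp(C(\tau_f+R_{f0}))$, which gives the required bound. Also by (7), $X_f=V_f=0$ for $f\in G\setminus G_\beta$. This gives the vanishing claims.

(iii) $W_e$ and $W_f$ are independent unless $f\in\mathcal N_{10}(e)$. Also $|\operatorname{Cov}(W_e,W_f)|\le(\mathbb EW_e^2+\mathbb EW_f^2)/2$ and $|\mathcal N_{10}(e)|\le\kappa_{10}(e)$. Hence
$$\mathbb V\Big(\sum_eW_e\Big)\le\sum_e\kappa_{10}(e)\,\mathbb EW_e^2 .$$
The claims now follow from Assumption 2 and
$$\sum_{e\in G^+}\kappa_{10}(e)^p\le\sum_{f\in G_\beta}|\mathcal N_2(f)|\,\kappa_{12}(f)^p\le\sum_{f\in G_\beta}\kappa_{12}(f)^{p+1}.\qquad∎$$

The next lemma supplies the rank conditions. Its variance bound isolates conditionally independent local configurations, a device familiar from geometric probability (e.g., Avram and Bertsimas, 1993).

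**Lemma 3** (Nondegeneracy). *Every subsequence has a further subsequence along which, for some $k\in\{2,3\}$ and $c>0$:*

*(i) $\mathbb E[\partial_\alpha g_1(\theta)]\ge cM_\alpha$ and $(-1)^k\,\mathbb E[\partial_\beta g_k(\theta)]\ge cM_\beta$ for all $\theta\in\Theta$;*

*(ii) $\lambda'\Omega\lambda\ge c(\lambda_1^2M_\alpha+\lambda_k^2M_\beta)$ for all $\lambda\in\mathbb R^3$.*

*Proof.* **Step 1: types.** Say that $e\in G_\beta$ has *type 2* if $R_{e0}<\tau_e$, and *type 3* otherwise. Pass to a subsequence along which the fraction of $G_\beta$ of type 2 converges. Take $k=2$ if the limit is positive and $k=3$ if it is zero.

Call $e$ *regular* if $\kappa_{12}(e)\le\bar\kappa$. By Assumption 2 and Markov's inequality, $\bar\kappa$ can be fixed so that, for large $N$, there are at least $M_\alpha/2$ regular dyads and at least $cM_\beta$ regular dyads of type $k$.

**Step 2: pinning.** There is a constant $\bar u$ such that, for regular $e$, every $f\in\mathcal N_1(e)$ satisfies $|\theta_0'x_f(\mathbf D_{t-1})+A_f|<\bar u$ for $t=1,2,3$, whatever the shocks.

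Call a regular dyad $e$ of type 2 *pinned* if $U_{ft}<-\bar u$ for all $f\in\mathcal N_1(e)\setminus\{e\}$ and $t=1,2,3$. Call any other regular dyad *pinned* if instead all these shocks exceed $\bar u$. Each regular dyad is pinned with probability at least $c$.

The cycle neighbors of a pinned dyad are all linked at dates 1, 2 and 3 in the first case, and all unlinked in the second. Consequently $Z_e=1$ and $V_e=0$. Moreover,
$$X_e=\tau_e-R_{e0}\ge1\ \text{ for type 2},\qquad X_e=-R_{e0}\le-1\ \text{ for type 3}.$$
Given the shocks of all other dyads, each of the eight paths $(D_{e1},D_{e2},D_{e3})$ of a pinned dyad has probability at least $c$.

**Step 3: slopes.** Every summand of $\partial_\alpha g_1$ is nonnegative. A pinned dyad with path $(1,0,1-D_{e0})$ contributes at least $c$. This proves the first inequality in (i).

Every summand of $\partial_\beta g_2$ is nonnegative, since $X_e>0$ implies $X_e+V_e>0$. A pinned dyad of type 2 with path $(1,0,D_{e0})$ contributes at least $c$. This settles $k=2$.

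Now let $k=3$. By (7), dyads of type 3 have $X_e+V_e\le0$, so their contributions to $\partial_\beta g_3$ are nonpositive. A pinned one with path $(1,0,D_{e0})$ contributes at most $-c$. There are $o(M_\beta)$ dyads of type 2. By the Cauchy–Schwarz inequality and Assumption 2, their total contribution is $o(M_\beta)$. Dyads outside $G_\beta$ contribute nothing. This proves (i).

**Step 4: variance.** Let $I$ be a set of regular dyads, no two of which are cycle neighbors. The set $I^*$ of its pinned members is determined by shocks outside $I$. Condition on those shocks, and then on the shocks of $I\setminus I^*$.

This fixes every link outside $I^*$, by induction on $t$. The links of cycle neighbors of $I^*$ are forced. Any other feasible link outside $I^*$ depends only on its own shock and on earlier links outside $I^*$.

It follows that $m_f$ is fixed for every $f\notin I^*$. If $f$ is a cycle neighbor of $I^*$, it is not a mover and $m_f=0$. Otherwise Lemma 2(i) applies. For $e\in I^*$, $m_e$ varies only with the shocks of $e$, so these summands are conditionally independent.

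For $e\in I^*$, the paths $(0,0,0)$ and $(0,1,1-D_{e0})$ give $\lambda'm_e=0$ and $\lambda'm_e=\pm\lambda_1$, respectively. If $e$ has type $k$, the path $(0,1,D_{e0})$ gives $\lambda'm_e=-\lambda_k$. The law of total variance yields
$$\lambda'\Omega\lambda\ge c\sum_{e\in I}\big(\lambda_1^2+\lambda_k^2\,\mathbf 1(e\text{ has type }k)\big).$$

A greedy choice extracts from any set of regular dyads an admissible $I$ containing at least a fraction $1/\bar\kappa$ of it. Apply this once to all regular dyads and once to those of type $k$, and average the two bounds. ∎

## Appendix B. Main results

### B.1 Proof of Theorem 1 (Comparisons Free of Fixed Effects)

(i) It suffices to let $h$ be the indicator that $D_{f3}=z_f$ for all $f\notin J$. Multiply (2) by $w_{\mathbf d}$ and sum over $(d_{f3})_{f\in J}$. The factor $e^{\theta'S}$ cancels. For $f\in J$,
$$\sum_{d_{f3}=0}^1\big(u_fe^{\theta'o_f(\mathbf d)}\big)^{d_{f3}}=L_f\big(o_f(\mathbf d)\big),$$
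which cancels the same factor in the denominator. The left side of (3) is therefore
$$\prod_f\frac{u_f^{\,d_{f1}+d_{f2}}}{L_f(x_f(\mathbf d_0))\,L_f(c_f)}\ \prod_{f\notin J}\frac{u_f^{\,z_f}}{L_f(o_f(\mathbf d))}.$$
This expression is unchanged when $\mathbf b$ replaces $\mathbf d$.

(ii) Say $w\ne0$. By (2), the left side is a positive function times a nonzero multilinear polynomial in $(u_f)$. Choose a finite $\mathbf A$ at which it is nonzero.

Fix $f$, vary $u=u_f$ alone, and cancel $L_f(x_f(\mathbf d_0))$. This gives
$$\frac{u^{s}\,p(u)}{(1+a_1u)(1+a_2u)}=\frac{u^{\tilde s}\,\tilde p(u)}{(1+\tilde a_1u)(1+\tilde a_2u)}\qquad\text{for all }u>0.$$
Here $s=d_{f1}+d_{f2}$ and $a_t=\exp(\theta'x_f(\mathbf d_t))$, tildes refer to $\mathbf b$, and $p,\tilde p$ are nonzero polynomials of degree at most one. As in Dano (2023), compare the poles of the two sides.

If $\{a_1,a_2\}$ and $\{\tilde a_1,\tilde a_2\}$ were disjoint, $(1+a_1u)(1+a_2u)$ would divide $p$, which is impossible. Since $x\mapsto\theta'x$ is one-to-one, $f$ has a common state.

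Relabel so that the common state corresponds to $a_1=\tilde a_1$. If $s>\tilde s$, the remaining states differ in their first coordinate, so $a_2\ne\tilde a_2$. But
$$u^{s-\tilde s}p(u)(1+\tilde a_2u)=\tilde p(u)(1+a_2u).$$
Hence $u(1+\tilde a_2u)$ divides $\tilde p$, which is again impossible. By symmetry $s=\tilde s$. As $f$ was arbitrary, the histories are comparable. ∎

### B.2 Proof of Theorem 2 (Dyad Moment Restriction)

Fix values $\mathbf d_1^-,\mathbf d_2^-$ with $Z_e=1$, and let $\mathbf d_t^+$ be $\mathbf d_t^-$ with $e$ added. Consider the histories
$$\mathbf d=(\mathbf d_1^+,\mathbf d_2^-),\qquad\mathbf b=(\mathbf d_1^-,\mathbf d_2^+).$$
Write $x_{ft}^-=x_f(\mathbf d_t^-)$ and $\delta_{ft}=x_f(\mathbf d_t^+)-x_{ft}^-$. Then $\delta_{et}=(1,0)'$. For side dyads $\delta_{ft}=(0,d_{\bar ft})'$, and for all other dyads $\delta_{ft}=0$.

Cycle stability says exactly that $x_{f1}^-=x_{f2}^-$ whenever $\delta_{f1}\ne0$. Thus $c_f=x_{f1}^-$ is a common state for every $f$, and the histories are comparable, with
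$$o_f(\mathbf d)=x_{f2}^-+\delta_{f1},\qquad o_f(\mathbf b)=x_{f2}^-+\delta_{f2},\qquad J=J_e .$$

Since $o_f(\mathbf b)=x_f(\mathbf b_2)$, the weight $w_{\mathbf b}$ depends on $\mathbf d_3$ only through links outside $J_e$. Collect the terms of $w_{\mathbf d}/w_{\mathbf b}$ date by date, using $\delta_{f1}=\delta_{f2}$ off $J_e$. This gives $w_{\mathbf d}/w_{\mathbf b}=e^{\theta'T}$, where
$$T=-x_e(\mathbf d_0)+\Big(x_{e1}^--\sum_f\delta_{f1}d_{f2}^-\Big)+\sum_f\delta_{f1}d_{f3}.$$

By cycle stability,
$$\sum_f\delta_{f1}d_{f2}^-=\sum_f\delta_{f1}d_{f1}^-=(0,2R_{e1})'.$$
Since $x_{e1}^-=(0,R_{e1})'$, it follows that $T=(Y_e,\ X_e+V_e)'$.

Apply (3) with $h$ equal to the indicator of given date 3 links outside $J_e$, divided by $w_{\mathbf b}$. This shows that $\psi_e(\theta_0)$ integrates to zero over each atom of $\mathcal F_e$ on which $Z_e=1$. On the other atoms it vanishes. ∎

### B.3 Proof of Theorem 3 (Asymptotic Normality)

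The matrices $\Sigma_N$ defined below do not depend on a choice of subsequence. It therefore suffices to argue along a subsequence supplied by Lemma 3. Let
$$K_N=\operatorname{diag}\big(\sqrt{M_\alpha},\sqrt{M_\beta},\sqrt{M_\beta}\big),\qquad\xi_N=K_N^{-1}g(\theta_0),$$
$$\Gamma_N(\theta)=K_N^{-1}\dot g(\theta)H_N^{-1},\qquad\Omega_N(\theta)=K_N^{-1}\hat\Omega(\theta)K_N^{-1}.$$

**Step 1: uniform convergence.** By Theorem 2 and Lemma 2, $\xi_N$ has mean zero and bounded variance. By Lemma 2, the entries of $\Gamma_N$ and $\Omega_N$ are bounded, have bounded Lipschitz constants in $\theta$, and have variances $O(1/M_\beta)$. Approximating $\Theta$ by finite grids shows that both matrices differ from their expectations by $o_p(1)$, uniformly on $\Theta$.

**Step 2: rates.** By Step 1 and Lemma 3(i), with probability approaching one,
$$\partial_\alpha g_1\ge cM_\alpha\qquad\text{and}\qquad(-1)^k\partial_\beta g_k\ge cM_\beta\qquad\text{throughout }\Theta.$$
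The definition of $\hat\beta$ then gives
$$cM_\beta|\hat\beta-\beta_0|\le|g_k(\hat\theta)-g_k(\theta_0)|\le2\sqrt{g_2(\theta_0)^2+g_3(\theta_0)^2}=O_p\big(\sqrt{M_\beta}\big).$$
Lemma 2 gives $|\partial_\beta g_1|\le CM_\beta$. The definition of $\hat\alpha$ therefore yields
$$cM_\alpha|\hat\alpha-\alpha_0|\le2|g_1(\alpha_0,\hat\beta)|\le2|g_1(\theta_0)|+CM_\beta|\hat\beta-\beta_0|=O_p\big(\sqrt{M_\alpha}\big).$$
Hence $H_N(\hat\theta-\theta_0)=O_p(1)$.

**Step 3: linearization.** Let $\bar\Gamma=\mathbb E[\Gamma_N(\theta_0)]$, with entries $\gamma_{ab}$. Note that $\gamma_{21}=\gamma_{31}=0$. Set
$$P=\begin{pmatrix}1&0&0\\0&\gamma_{22}&\gamma_{32}\end{pmatrix},\qquad\text{so that}\qquad P\bar\Gamma=\begin{pmatrix}\gamma_{11}&\gamma_{12}\\0&\gamma_{22}^2+\gamma_{32}^2\end{pmatrix}.$$
By Step 1 and Lemma 3(i), $P\bar\Gamma$ and its inverse are bounded. Put $Q=(P\bar\Gamma)^{-1}P$.

With probability approaching one, $\hat\theta$ is interior and $\partial_\alpha g_1>0$. The first-order conditions of (5) then read $\hat Pg(\hat\theta)=0$. Equivalently, $\tilde PK_N^{-1}g(\hat\theta)=0$, where $\tilde P$ is $\hat P$ with its second row divided by $M_\beta$.

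Step 1 gives $\tilde P=P+o_p(1)$. A mean value expansion of each row gives
$$K_N^{-1}g(\hat\theta)=\xi_N+\big(\bar\Gamma+o_p(1)\big)H_N(\hat\theta-\theta_0).$$
Therefore
$$H_N(\hat\theta-\theta_0)=-Q\xi_N+o_p(1). \tag{8}$$

**Step 4: normality.** Define $\Sigma_N=\mathbb V(Q\xi_N)$, which is bounded. By Lemma 3, for every $a\in\mathbb R^2$,
$$\mathbb V(a'P\xi_N)\ge c\big(a_1^2+\gamma_{k2}^2a_2^2\big)\ge c\|a\|^2.$$
So the eigenvalues of $\Sigma_N$ are also bounded away from zero.

For a unit vector $a$, apply Lemma 1 with $\lambda=K_N^{-1}Q'\Sigma_N^{-1/2}a$. The first term of (6) is $O(M_\beta^{-1/2})$ by Step 1. Split the second term into dyads in $G\setminus G^+$ and in $G^+$. By Lemma 2 it is
$$O\big(M_\alpha\cdot M_\alpha^{-3/2}\big)+O\big(M_\beta\cdot M_\beta^{-3/2}\big)=o(1).$$
The Cramér–Wold device and (8) give the normal limit.

**Step 5: variance estimation.** Rescaling the rows of $\hat P$ does not change $\hat Q$. Hence
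$$H_N\hat\Sigma H_N=\tilde Q\,\Omega_N(\hat\theta)\,\tilde Q',\qquad\tilde Q=\big(\tilde P\,\Gamma_N(\hat\theta)\big)^{-1}\tilde P=Q+o_p(1).$$
By Steps 1 and 2 and Lemma 1, $\Omega_N(\hat\theta)=\mathbb V(\xi_N)+o_p(1)$. This proves the second claim, and the $\chi_2^2$ limit follows. ∎

### B.4 Proof of Theorem 4 (Rate Optimality)

This is Le Cam's two-point argument. The Kullback–Leibler divergence between Bernoulli laws with log odds $a$ and $b$ is at most $(a-b)^2/8$.

By the chain rule, shifting $\alpha$ by $\delta$ produces a divergence of at most $3\delta^2M_\alpha/8$ between the laws of the data. Shifting $\beta$ by $\delta$ produces at most
$$\tfrac38\,\delta^2\sum_{e\in G_\beta}(\tau_e+R_{e0})^2\le C\delta^2M_\beta .$$

For small $c$, both shifts in the theorem have divergence at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. An estimate cannot be strictly within half the shift of both parameter values. The two error probabilities therefore sum to at least $1/2$. ∎

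### B.5 Proof of Proposition 1 (Rates)

Theorem 3 holds along every sequence satisfying Assumption 2. For random $G$, it is therefore enough to verify that assumption and the orders of $M_\alpha$ and $M_\beta$, with fixed constants, on events of probability arbitrarily close to one for large $N$.

**Example 1.** Let $n_i$ count the agents within distance $14r$ of $i$. The endpoints of dyads in $\mathcal N_{12}(ij)$ lie within $13r$ of $i$, and their neighbors lie within $14r$. Hence
$$\kappa_{12}(ij)\le(1+\bar A)\,n_i^2e^{2n_i}.$$
The variable $n_i-1$ is dominated by a binomial with bounded mean, so each exponential moment of $n_i$ is bounded in $N$. Since $i$ has at most $n_i$ feasible links, $\mathbb E\sum_{e\in G}\kappa_{12}(e)^p=O(N)$ for every $p$. For any $\eta>0$, Markov's inequality at levels $\eta2^{-p}$ bounds all these sums simultaneously by $C_pN$, with probability at least $1-\eta$.

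The square contains at least $cN$ disjoint cells of fixed area and diameter at most $r$. Each holds three or more agents with probability at least $c$. Moving one agent changes the number of such occupied cells by at most one. The bounded differences inequality gives $M_\beta\ge cN$ with probability approaching one. Thus Assumption 2 holds with $M_\alpha\asymp M_\beta\asymp N$.

**Example 2.** Define the *excess* of a connected family of $h$ groups covering $v$ agents as $2h+1-v$. Adding a group that meets the family never lowers the excess. It raises the excess unless the group brings two new agents.

Start from one group containing a dyad $e$. Suppose a triangle or four-cycle through $e$ has an edge not covered by the current family. Walk along this cycle, adding a group for each edge still uncovered. At most three groups are added. If each brought two new agents, each would be attached at a single cut vertex, and no new cycle through $e$ could arise. So the excess increases.

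For a fixed integer $\ell$, the family covers at most $6\ell+3$ agents during the first $\ell$ rounds. It thus contains at most $(6\ell+3)^2$ short cycles through $e$. If $e$ lies on more, there is a connected family with $h\le3\ell+1$ and excess at least $\ell$. For given $(h,v)$, the expected number of families is $O\big(N^v(\rho_N/N^2)^h\big)$. The expected number of families of this kind is therefore
$$O\big(N^{1-\ell}\rho_N^{3\ell+1}\big)=O\big(N^{4/3-3\ell\varepsilon}\big),$$
which tends to zero for large $\ell$. With probability approaching one, the number of short cycles through every edge is bounded by a constant.

By Chernoff's inequality, with probability approaching one every agent belongs to between $\rho_N/4$ and $\rho_N$ groups. Each dyad lies in boundedly many groups, so all degrees are of order $\rho_N$. Every edge lies in a triangle. Hence Assumption 2 holds with $M_\alpha=M_\beta\asymp N\rho_N$.

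**Example 3.** Call two points of $\mathbb F_q^2$, possibly equal, *related* if $b+b'=aa'$. Each point is related to exactly one point with each first coordinate, so degrees equal $q$ or $q-1$.

Subtracting the defining equations shows that two distinct points have exactly one related point in common if their first coordinates differ, and none otherwise. Thus $G$ has no four-cycle and $\tau_e\le1$.

Exactly $q$ points are related to themselves. An edge lies in a triangle unless it touches such a point or its endpoints share a first coordinate. There are $O(q^2)$ exceptions. Hence Assumption 2 holds with $M_\alpha\sim M_\beta\sim N^{3/2}/2$. ∎

### B.6 Proof of Proposition 2 (Limits of Conditioning)

Work on the events of Section B.5, on which $\tau_e$ is bounded and the minimum degree divided by $\log N$ diverges. Given $G$, $\mathbf A$ and $\mathbf D_1$, the dyads of $G$ are movers independently, each with probability at least some $\epsilon>0$.

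(i) A leaf of an identifying star system touches exactly one mover. An agent of degree $n$ in $G$ does so with probability at most $n(1-\epsilon)^{n-1}$. A union bound over agents completes the proof.

(ii) Each element $\mathbf b$ of $\mathbb B$ is obtained by reversing the timing of some set of movers. Let $ij$ and $jk$ be distinct movers. Agent $j$ is the only possible common friend of $i$ and $k$. So $r_{ik}(\mathbf b_1)+r_{ik}(\mathbf b_2)$ equals one if the two links are present at the same date, and zero otherwise. This sum is constant on $\mathbb B$, and so the two movers are reversed together or not at all. Reversing all movers does give an element of $\mathbb B$. It remains to show that the movers form a connected graph on all $N$ agents.

Take distinct agents $v,w$ not joined in $G$. At least $q-3$ neighbors $x$ of $v$ are unrelated to $w$ and differ from $w$ in their first coordinate. For each such $x$, let $y(x)$ be the point related to both $x$ and $w$.

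Then $y(x)\neq w$, because $x$ is unrelated to $w$. Also $y(x)$ differs from $v$ and from all the chosen neighbors, because these are unrelated to $w$. The map $y$ is one-to-one, since otherwise two neighbors of $v$ would have two related points in common. This gives $q-3$ edge-disjoint paths $v,x,y(x),w$.

The probability that none of these paths consists entirely of movers is at most $(1-\epsilon^3)^{q-3}$. By a union bound, with probability approaching one all nonadjacent pairs are connected by movers. For large $q$, any two adjacent agents have a common non-neighbor, so they are connected as well. ∎
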